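# PRUNING AND BLIND REFILL REPRODUCE NOISY TRAINING OF WIDE NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Can the weights of a network reveal whether they were trained or only selected? We study the operation behind the Lottery Circuit Hypothesis: draw Gaussian weights, prune some, and refill the holes without task feedback. We prove that one such step can reproduce the *joint distribution* of trained weights.

Suppose training accesses its $n\times n$ matrices through matrix–vector products with Gaussian noise of level $\zeta\ge n^{-1/4+\delta}$, for fixed $\delta>0$. Suppose the number of products and the entries of their input vectors are at most $n^{o(1)}$, and each weight moves by at most $n^{-1/2+o(1)}$. This includes the feature-learning scale, for any architecture. Then pruning a fraction $n^{-1/2+o(1)}$ of a fresh draw and refilling it with independent Gaussians matches the trained weights and the training log, up to vanishing total variation. Both the noise exponent and the pruning exponent are optimal.

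For arbitrary training of $N$ weights, released with Gaussian noise of level $1/\log N$, we show that $N^{-1/3}$ is the critical displacement, up to logarithms. Our masks are computed by simulating training. The results therefore limit what a checkpoint can show about its provenance, and do not make learning cheaper.

## 1 INTRODUCTION

A circuit explains a trained model only if the computation it exhibits was put there by training. Anonymous (2027) call this the *provenance assumption* and give reason to doubt it. They mask a randomised transformer until it performs a task, then refill the pruned coordinates without consulting the task. The result is a dense model with a nearly Gaussian weight histogram, in which edge-only discovery finds accurate circuits. They conclude that provenance needs further evidence.

This leaves open whether such evidence exists. A histogram is a weak audit. An auditor could also inspect spectra, dependence between layers, learned features and responses to interventions. If any of these separated trained models from selected ones, provenance would be testable.

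There is a good reason to expect a separation. The refill is drawn after the mask is fixed, so the selector never sees the values it introduces. Feature learning in a width-$n$ layer can require about $n^{3/2}$ such values. Each is independent of the retained weights, whereas training correlates the weights with one another. We show that a suitable mask compensates for this, and we locate the point at which compensation fails. We make three contributions:

1. For noisy gradient training of wide networks on a limited number of examples, we construct a mask whose blind completion matches the trained weights and log in total variation. This holds at the feature-learning scale (Theorem 5).
2. For any training procedure released with small Gaussian noise, we obtain the same conclusion for the weights when their displacement is sufficiently below $N^{-1/3}$. The data and computation are unrestricted (Theorem 7).
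3. We prove matching limits on arithmetic noise, pruned fraction and displacement. In each case one explicit test defeats every mask (Theorems 8 and 9).

## 2 RELATED WORK AND PRELIMINARIES

**Masks over random weights.** Zhou et al. (2019) proposed viewing masking as a form of training. Strong lottery ticket theorems show that pruning a larger random network can approximate a target function (Malach et al., 2020; Pensia et al., 2020), including attention (Otsuka et al., 2026). Other methods choose among several draws per weight (Aladago & Torresani, 2021) or alternate pruning with re-randomisation (Chijiwa et al., 2021). In these works the selector sees the values it retains, and the goal is a function. Our goal is a distribution over weights, at the same network size, with an unseen refill.

**Concealment and provenance.** The closest result is Proposition 24 of Anonymous (2027). In a one-margin linear model, it uses rejection and refill to restore the Gaussian *marginal* of each weight. Our Lemma 3 is a conditional version of that rejection step, related to the splitting method of Nummelin (1978). Undetectable backdoors also make two model distributions indistinguishable, computationally (Goldwasser et al., 2022) or statistically (Bogdanov et al., 2026). Those white-box constructions alter how a frozen random layer is sampled. Proof-of-learning asks whether logs can certify training (Jia et al., 2021), and tolerance to numerical noise is a known weakness (Fang et al., 2023). We know of no earlier theorem that matches the joint law of trained weights by pruning and blind refill.

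**Selection.** Let $\gamma_N$ be the standard Gaussian law on $\mathbb R^N$, with $N\ge4$. A *selection* draws $\theta\sim\gamma_N$ and chooses a pruned set $S$ by a randomised rule, which may use $\theta$ and the task. It then draws $z\sim\gamma_N$, independently of everything else, and outputs

$$W^{\rm comp}_j=\begin{cases}\theta_j,&j\notin S,\\ z_j,&j\in S.\end{cases}\tag{1}$$

It may also output a log, which is fixed before $z$ is drawn.

**Noisy training.** The eligible weights are $L$ matrices of size $n\times n$, so $N=Ln^2$. They start at $W^{\rm init}\sim\gamma_N$. Fix $K,B,\kappa\ge1$ and $0<\zeta\le1$. A *$(K,B,\zeta,\kappa)$-procedure* has an independent random seed, and accesses each initial matrix $M$ through at most $K$ adaptive queries. A query supplies $h$ with $\|h\|_\infty\le B$ and receives

$$n^{-1/2}Mh+\zeta g\qquad\text{or}\qquad n^{-1/2}M^\top h+\zeta g,\tag{2}$$

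with fresh $g\sim\gamma_n$. The *log* $T$ consists of the seed, the queries and the answers. The output is

$$W^{\rm tr}=W^{\rm init}+\Delta(T),\qquad\|\Delta(T)\|_\infty\le\eta:=\kappa n^{-1/2}.\tag{3}$$

All other computation is unrestricted. We write $\Lambda=KB^2/\zeta^2$.

This describes backpropagation with noisy products and with vectors clipped to $[-B,B]$. A product with the current weights is a query plus a term known from the log. Activations, normalisation and softmax attention are internal computation. Rectangular matrices can be cut into square blocks. Embeddings and readouts lie outside the eligible domain, as in Anonymous (2027); if trained, they are functions of the log.

In the maximal-update parametrisation of Yang & Hu (2021), SGD with learning rate $\ell$ changes a hidden matrix by $-\ell n^{-1/2}bh^\top$ per example. Here $h$ and $b$ are the forward and rescaled backward vectors. Thus (3) holds with $\kappa=\max\{1,\ell KB^2\}$, and updates of this size can move features by order one. Momentum and Adam fit the definition whenever their displacement obeys (3).

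Throughout, $c,C$ denote positive absolute constants, and $\varphi,\Phi,\overline\Phi$ are the standard normal density, distribution function and upper tail. All proofs are in Appendix A.

## 3 CONSTRUCTING THE MASK

The selector simulates a training run, anticipating the damage that refill will cause. It then converts the resulting update into pruning decisions.

**The log leaves a Gaussian posterior.** We use the conditioning method of Bolthausen (2014) and Bayati & Montanari (2011).

**Lemma 1 (posterior).** *Given any prefix of the log, $W^{\rm init}$ is Gaussian with mean $\mu$ and covariance $\Sigma=(I+P)^{-1}$, where*

$$0\preceq P\preceq\Lambda I,\qquad P_{jj}\le\Lambda/n.$$

*For the full log, $\|\mu\|_\infty^2\le4\Lambda\log N/n$ with probability at least $1-2/N$.*

**Simulating a sharper run.** Refill weakens the dependence between weights and log. The selector therefore starts with more dependence than training would create. For a pruning rate $\alpha$, put

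$$\rho=1-\alpha,\qquad\Sigma^{(r)}=I-r^{-2}(I-\Sigma).$$

**Lemma 2 (simulation).** *Suppose $\alpha\Lambda\le1/8$. For $r\in[\rho,1]$, we have $\Sigma^{(r)}=(I+P^{(r)})^{-1}$ with $0\preceq P^{(r)}\preceq2P$. From $\theta\sim\gamma_N$, one can generate a log $T$ with exactly the law of the training log, such that*

$$\theta\mid T\sim\mathcal N(\mu/\rho,\Sigma^{(\rho)}).$$

**From an update to a mask.** The selector sweeps over a private copy $x$ of $\theta$, shifting the mean one coordinate at a time.

**Lemma 3 (sweep).** *Let $\theta\sim\mathcal N(m,\Sigma)$. Suppose $|d_j|\sqrt{(\Sigma^{-1})_{jj}}\le b$ for every $j$, and $4b\sqrt{\log N}\le\alpha<1$. A randomised rule produces $(S,x)$, with $x_j=\theta_j$ for $j\notin S$, whose law is within total variation $1/N$ of*

$$\mathrm{Bernoulli}(\alpha)^{\otimes N}\otimes\mathcal N(m+d,\Sigma).$$

We apply this with $d=\Delta(T)/\rho$. The private values $x_S$ are discarded, and (1) replaces them blindly.

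**Blind refill acts like Gaussian noise.** Let $R_t$ resample each coordinate from $\gamma_1$ with probability $1-e^{-t}$. Let $O_t$ be the Ornstein–Uhlenbeck operator, which maps the law of $X$ to that of $e^{-t}X+\sqrt{1-e^{-2t}}\,G$ for independent $G\sim\gamma_N$. On densities, their generators are

$$\mathcal Rq=\sum_j\big(\varphi(x_j)\,q(x_{-j})-q\big),\qquad\mathcal Oq=\sum_j\partial_j(\partial_jq+x_jq),$$

where $q(x_{-j})$ is the marginal density. One operator replaces a few coordinates entirely, and the other moves every coordinate slightly. Our main estimate shows that they nearly agree on the posteriors of Lemma 1.

**Proposition 4 (resampling and diffusion).** *Let $q$ be the density of $\mathcal N(\mu,(I+P)^{-1})$, with $0\preceq P\preceq\Lambda I$ and $\Lambda\ge1$. If $P_{jj}\le\beta$ and $\mu_j^2\le\beta$ for all $j$, where $\beta\le c$, then*

$$\|(\mathcal R-\mathcal O)q\|_{L^1}\le C\beta\sqrt{N(1+\beta\Lambda)}.\tag{4}$$

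Adding coordinatewise errors would give order $N\beta$, which is too large at the feature-learning scale. The square root in (4) comes from cancellation between coordinates.

## 4 FROM SELECTION TO TRAINED WEIGHTS

**One mask reproduces feature learning.**

**Theorem 5 (gradient training).** *Consider any $(K,B,\zeta,\kappa)$-procedure, and set*

$$\mathcal E=\kappa\Big(\frac{KB^2}{\zeta^2}\log N+\kappa^2\Big)\sqrt{\frac{L\log N}{n}},\qquad\alpha=8\kappa\sqrt{\frac{\log N}{n}}.$$

*If $\mathcal E\le c$, there is a selection with log $T$ such that*

$$\mathrm{TV}\big((T,W^{\rm comp}),\,(T,W^{\rm tr})\big)\le C\mathcal E.\tag{5}$$

*Its pruned set is within total variation $1/N$ of independent $\mathrm{Bernoulli}(\alpha)$ pruning. It uses one run of the procedure and $\mathrm{poly}(N,K)$ further real-arithmetic operations and random draws.*

The error vanishes if $L,K,B,\kappa=n^{o(1)}$ and $\zeta\ge n^{-1/4+\delta}$. For clipped SGD with fixed $L,B,\zeta$ and learning rate, it vanishes for $K\le n^{1/6-\delta}$. If the bounds on $h$ and $\Delta$ fail with probability $p$, clipping them adds at most $p$ to (5).

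**Corollary 6 (circuits and audits).** *Under the hypotheses of Theorem 5, any randomised analysis of the weights, log and task has output laws within $C\mathcal E$ on the two models.*

This follows because post-processing cannot increase total variation. It covers test accuracy, circuit discovery, feature dictionaries, interventions and random-weight controls, with no limit on computation. A circuit found in the trained model is, up to this error, equally likely to be found in a model whose eligible weights were never updated.

**Small displacement suffices for any procedure.** We now drop the query model. Let $\Delta$ be any randomised function of $W^{\rm init}$ with $\|\Delta\|_\infty\le\eta$. For $0<\tau<1$, release

$$W^{\rm rel}=\sqrt{1-\tau^2}\,W^{\rm init}+\Delta+\tau G,\qquad G\sim\gamma_N\ \text{independent}.\tag{6}$$

**Theorem 7 (arbitrary training).** *If $\alpha=4\eta\sqrt{\log N}/\tau<1$, a selection with pruning rate $\alpha$, in the sense of Theorem 5, satisfies*

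$$\mathrm{TV}(W^{\rm comp},W^{\rm rel})\le2\Big(\frac{N\eta^3\sqrt{\log N}}{\tau^5}\Big)^{1/2}+\frac1N.\tag{7}$$

For $\tau=N^{-o(1)}$, this covers every displacement $\eta\le N^{-1/3-\delta}$. It includes the scale $\eta=N^{-1/2+o(1)}$ typical of lazy training (Jacot et al., 2018).

## 5 WHEN PROVENANCE CAN BE CERTIFIED

**Precise arithmetic leaves evidence.** Take one matrix and one gradient step of size one on $\frac12\|n^{-1/2}W\mathbf1-\mathbf1\|^2$. With a noisy forward product, the result is

$$W^{\rm tr}=W^{\rm init}+n^{-1/2}\big(\mathbf1-n^{-1/2}W^{\rm init}\mathbf1-\zeta g\big)\mathbf1^\top.\tag{8}$$

Here $L=K=B=1$, and $\kappa=O(\sqrt{\log n})$ with probability $1-o(1)$. Theorem 5 reproduces (8) when $\zeta/(n^{-1/4}\log n)\to\infty$, pruning a fraction $O(n^{-1/2}\log n)$.

**Theorem 8 (limits of selection).** *Let $0\le\zeta\le1$. In each case below, a test of the weights accepts (8) with probability $1-o(1)$, and accepts every selection of the stated kind with probability $o(1)$.*

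*(a) The selection prunes fewer than $n^{3/2}/6$ weights, with any refill.*

*(b) The selection is arbitrary, and $\zeta\le n^{-1/4}/5$.*

*(c) The mask is arbitrary, and the refill is independent $\mathcal N(0,f^2)$ for a fixed $f^2<2/3$.*

Parts (a) and (b) show that both exponents in Theorem 5 are optimal. Part (c) shows that small independent Gaussian fills leave a trace in the tails, however the mask is chosen.

**Larger displacement can carry a certificate.**

**Theorem 9 (the exponent $1/3$).** *For large even $N$, let $\eta=N^{-1/3}\log^2N$ and $\tau=1/\log N$. There are an update with $\|\Delta\|_\infty\le\eta$ and a test that accepts (6) with probability $1-o(1)$, and accepts every selection with probability $o(1)$.*

The trainer encodes the locations of its largest weights into its other weights. Blind refill creates large weights that are missing from this list. For fixed $L$, feature learning has displacement of order $N^{-1/4}$, well above this threshold. Theorem 5 therefore needs the structure of gradient training, and cannot follow from a displacement bound alone.

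## 6 CONCLUSION

In the regimes of Theorems 5 and 7, a trained model is statistically indistinguishable from a random draw in which a few chosen weights were redrawn blindly. No analysis of the checkpoint can then establish that its weights were updated. Outside these regimes, a precise fit or a deliberately embedded record can rule out every mask. Evidence of provenance must come from conditions of this kind, or from information that the checkpoint does not contain.

## A THEORY: PROOFS

### A.1 The posterior and the simulated run

*Proof of Lemma 1.* Flatten the initial weights to a vector $w$. Answer $i$ has the form $y_i=A_iw+\zeta g_i$, where $A_i$ is determined by the seed and earlier answers. Given the log, the density of $w$ is proportional to

$$\exp\Big(-\tfrac12\|w\|^2-\tfrac1{2\zeta^2}\sum_i\|y_i-A_iw\|^2\Big).$$

Thus $P=\zeta^{-2}\sum_iA_i^\top A_i$. Each $A_i^\top A_i$ is supported on one matrix block, where it equals $n^{-1}I\otimes hh^\top$ or $n^{-1}hh^\top\otimes I$. Its norm is at most $B^2$ and its diagonal is at most $B^2/n$. Each block receives at most $K$ terms, which proves the bounds on $P$.

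We have $\Sigma_{jj}\ge(1+P_{jj})^{-1}\ge1-\Lambda/n$. For real $\lambda$,

$$e^{\lambda^2/2}=\mathbb Ee^{\lambda w_j}=\mathbb Ee^{\lambda\mu_j+\lambda^2\Sigma_{jj}/2}.$$

Hence $\mathbb Ee^{\lambda\mu_j}\le e^{\lambda^2\Lambda/(2n)}$. A Chernoff bound and a union bound finish the proof. □

*Proof of Lemma 2.* An eigenvalue $p$ of $P$ gives the eigenvalue

$$\frac{p}{1-(1-r^2)(1+p)}$$

of $P^{(r)}$, with the same eigenvector. Since $(1-r^2)(1+p)\le4\alpha\Lambda\le1/2$, this lies in $[0,2p]$.

Pad the procedure with zero queries so that their total number is fixed. Let $T_i$ be the log after $i$ answers, and let $\nu_i=\mathcal N(\mu_i,\Sigma_i)$ be the posterior. Put

$$\nu_i'=\mathcal N(\mu_i/\rho,\Sigma_i^{(\rho)}),\qquad e^{-t}=\rho.$$

Then $O_t\nu_i'=\nu_i$. Define a joint law by drawing $T$ from true training, and then drawing $\theta$ from the final $\nu_i'$.

Applying $O_t$ to the law of $\theta$ given $T_i$ yields the conditional average of the final posterior, which is $\nu_i$. The operator $O_t$ is injective on probability laws, as characteristic functions show. Hence $\theta\mid T_i\sim\nu_i'$ for every $i$. Taking $i=0$ shows that $\theta\sim\gamma_N$ and that $\theta$ is independent of the seed.

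It remains to sample $T$ given $\theta$. Given $T_{i-1}$, the answer $y_i$ is Gaussian, the matrix $\Sigma_i$ is fixed, and $\mu_i$ is affine in $y_i$. So $(\theta,y_i)$ is jointly Gaussian given $T_{i-1}$, with explicit parameters. The selector runs the procedure and draws each answer from its Gaussian conditional law given $(\theta,T_{i-1})$. □

### A.2 The sweep

*Proof of Lemma 3.* Let $q_j$ be the density of $\mathcal N(m+\sum_{k\le j}d_ke_k,\Sigma)$. Start with $x=\theta$ and $S=\varnothing$. At step $j$, keep $x$ with probability

$$\min\{1,\ (1-\alpha)q_j(x)/q_{j-1}(x)\}.$$

Otherwise add $j$ to $S$ and redraw $x_j$ from $q_j(\cdot\mid x_{-j})$. Coordinates outside $S$ never change.

Suppose $x\sim q_{j-1}$, independently of the earlier decisions. The laws $q_{j-1}$ and $q_j$ have the same marginal on $x_{-j}$. Let $p,p'$ be their conditional densities for $x_j$. The kept branch has subdensity $\min\{p,(1-\alpha)p'\}$. The pruned branch has subdensity $(\alpha+\epsilon)p'$, where

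$$\epsilon=\int\big((1-\alpha)p'-p\big)_+\le\Pr_{p'}\big(\log(p'/p)>\alpha\big).$$

So the decision and new state are within total variation $\epsilon$ of $\mathrm{Bernoulli}(\alpha)\otimes q_j$.

Under $p'$, the log-ratio is $\mathcal N(b_j^2/2,b_j^2)$, where $b_j=|d_j|\sqrt{(\Sigma^{-1})_{jj}}\le b$. The hypotheses imply $b^2\le\alpha$, so $\epsilon\le\exp(-\alpha^2/(8b^2))\le N^{-2}$. Markov kernels contract total variation, so the $N$ errors add to at most $1/N$. □

### A.3 Resampling and diffusion

*Proof of Proposition 4.* Expectations and $L^p$ norms in this proof are under $q$.

**Conditional coordinates.** Define

$$s_j=(1+P_{jj})^{-1/2},\qquad y_j=s_j\big((I+P)(x-\mu)\big)_j,\qquad m_j=x_j-s_jy_j.$$

The variable $y_j$ is standard normal and independent of $x_{-j}$. The variable $m_j$ depends only on $x_{-j}$. It is Gaussian with mean $\mu_j$ and variance at most $1-s_j^2\le\beta$. For $k\ne j$,

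$$\partial_jy_j=1/s_j,\qquad\partial_jm_j=0,\qquad\partial_ky_j=s_jP_{jk},\qquad\partial_km_j=-s_j^2P_{jk}.\tag{9}$$

Since $0\preceq P\preceq\Lambda I$, we also have

$$|P_{jk}|\le\beta,\qquad\sum_kP_{jk}^2=(P^2)_{jj}\le\beta\Lambda.\tag{10}$$

**A divergence representation.** Write $D_jv=\partial_j(qv)/q=\partial_jv-y_jv/s_j$. The conditional density of $x_j$ is $\varphi(y_j)/s_j$. Direct differentiation gives

$$\frac{(\mathcal R-\mathcal O)q}{q}=\sum_jD_jv_j,\qquad v_j=s_j\frac{\Phi(x_j)-\Phi(y_j)}{\varphi(y_j)}-x_j+\frac{y_j}{s_j}.\tag{11}$$

We will bound the $L^2$ norm of this sum, which dominates the left side of (4).

Drop the index $j$. Put $u=1-s\in[0,\beta/2]$ and $a=x-y=m-uy$. Then

$$\frac{\Phi(y+a)-\Phi(y)}{\varphi(y)}=a-\frac{ya^2}{2}+H(y,a),\qquad H(y,a)=\int_0^a\big(e^{-yr-r^2/2}-1+yr\big)\,dr.$$

Substitution in (11) gives $v=yA+w$, where

$$A=u-\frac{m^2}{2},\qquad w=-ua+\frac{u^2}{s}y+\frac{uy}{2}\big(m^2+2smy-suy^2\big)+sH(y,a).\tag{12}$$

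**The remainder.** Let $M=(1+|y|+|a|)^2e^{|ya|}$. Taylor's theorem gives

$$|H|+|\partial_yH|\le C|a|^3M,\qquad|\partial_aH|\le Ca^2M.$$

For each fixed $p$, both $\|m\|_p$ and $\|a\|_p$ are $O(\sqrt\beta)$. Also

$$|ya|\le\tfrac12\sqrt\beta\,(y^2+m^2/\beta)+\tfrac12\beta y^2,$$

so $\|M\|_8\le C$ when $\beta\le c$. Regard $w$ as a function of $(y,m)$. Hölder's inequality and (12) give

$$\|w\|_2+\|\partial_yw\|_2\le C\beta^{3/2},\qquad\|\partial_mw\|_2\le C\beta.$$

By (9) and (10), $\sum_k\mathbb E(\partial_kw_j)^2\le C\beta^3\Lambda$ for each $j$.

We use the Gaussian divergence identity (Nualart, 2006, §1.3). For vector fields that are square-integrable together with their first derivatives, it states

$$\mathbb E\Big(\sum_jD_jw_j\Big)^2=\mathbb E\,w^\top(I+P)w+\sum_{j,k}\mathbb E\big[\partial_kw_j\,\partial_jw_k\big].$$

Cauchy–Schwarz on the last sum now yields

$$\mathbb E\Big(\sum_jD_jw_j\Big)^2\le CN\beta^3\Lambda.\tag{13}$$

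**The leading term.** Since $\partial_jA_j=0$, we have $D_j(y_jA_j)=-A_jh_j/s_j$, where $h_j=y_j^2-1$. The diagonal terms satisfy $\mathbb E(A_jh_j)^2\le C\beta^2$.

For polynomials $F$, integration by parts gives

$$\mathbb E[y_jF]=s_j\mathbb E\,\partial_jF,\qquad\mathbb E[h_jF]=s_j^2\mathbb E\,\partial_j^2F.$$

Fix $k\ne j$ and write $p=P_{jk}$. By (9),

$$\mathbb E[A_jh_jA_kh_k]=s_j^2\,\mathbb E\big[A_j\,\partial_j^2(A_kh_k)\big]=s_j^2p^2\,\mathbb E\big[A_j\big(-s_k^4h_k+4s_k^3m_ky_k+2s_k^2A_k\big)\big].$$

Integrating by parts in coordinate $k$ gives

$$\mathbb E[A_jh_k]=-s_k^2s_j^4p^2,\qquad\mathbb E[A_jm_ky_k]=s_ks_j^2\,p\,\mathbb E[m_jm_k].$$

Both are $O(\beta^2)$ because $|p|\le\beta$. So is $\mathbb E[A_jA_k]$. Each off-diagonal term is therefore at most $C\beta^2P_{jk}^2$ in absolute value. By (10),

$$\mathbb E\Big(\sum_jD_j(y_jA_j)\Big)^2\le CN\beta^2(1+\beta\Lambda).\tag{14}$$

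Combining (11), (13) and (14) proves (4). □

### A.4 Gradient training

*Proof of Theorem 5.* Put $\beta=32\Lambda\log N/n+8\eta^2$. The definition of $\mathcal E$ gives

$$\alpha\Lambda\le8\mathcal E,\qquad\Lambda/n\le\mathcal E,\qquad\beta\le32\mathcal E,\qquad\beta\Lambda\le32\mathcal E^2,\qquad\alpha\beta\sqrt N\le256\mathcal E.\tag{15}$$

Choose $c$ small enough that $\alpha\Lambda\le1/8$, $\Lambda/n\le1/4$, and $\beta$ is admissible in Proposition 4.

Generate $T$ by Lemma 2 and condition on it. Apply Lemma 3 with $d=\Delta(T)/\rho$. The diagonal of $(\Sigma^{(\rho)})^{-1}$ is at most $3/2$, and $\rho\ge7/8$, so $b=2\eta$ is admissible. Up to error $1/N$, the set $S$ is Bernoulli and independent of a vector $x$ with density

$$q_0=\mathcal N\big((\mu+\Delta)/\rho,\ \Sigma^{(\rho)}\big).$$

Since $x$ agrees with $\theta$ outside $S$, the conditional law of $W^{\rm comp}$ is within $1/N$ of $R_tq_0$. Here $e^{-t}=\rho$, so $t\le2\alpha$. The conditional law of $W^{\rm tr}$ is

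$$\mathcal N(\mu+\Delta,\Sigma)=O_tq_0.$$

For $0\le u\le t$, let $q_u=O_uq_0$. This is the Gaussian with mean $(\mu+\Delta)/r$ and covariance $\Sigma^{(r)}$, where $r=\rho e^u$. The operator $\mathcal R$ is bounded on $L^1$, and $u\mapsto q_u$ is continuously differentiable in $L^1$. Differentiating $R_{t-u}q_u$ gives

$$R_tq_0-O_tq_0=\int_0^tR_{t-u}(\mathcal R-\mathcal O)q_u\,du.\tag{16}$$

On the event of Lemma 1, every $q_u$ satisfies Proposition 4 with parameters $\beta$ and $2\Lambda$. Each $R_{t-u}$ is an $L^1$ contraction. By (15) and (16),

$$\|R_tq_0-O_tq_0\|_{L^1}\le C\alpha\beta\sqrt{N(1+2\beta\Lambda)}\le C\mathcal E.$$

The log has the same law in both experiments. Averaging over it adds $2/N$ for the exceptional event, and $1/N\le\mathcal E$. This proves (5). All steps of the selector are Gaussian conditioning or evaluation of Gaussian density ratios, which gives the stated cost. □

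### A.5 Arbitrary training

*Proof of Theorem 7.* Put $a=\sqrt{1-\tau^2}$. The selector draws $G'\sim\gamma_N$, sets $W^{\rm init}=a\theta+\tau G'$, and computes $\Delta$. Given $(W^{\rm init},\Delta)$, the law of $\theta$ is $\mathcal N(aW^{\rm init},\tau^2I)$.

Apply Lemma 3 with $d=\Delta$ and $b=\eta/\tau$. Up to error $1/N$, the set $S$ is Bernoulli and independent of $x\sim Q$, where $Q$ is the law of $W^{\rm rel}$. In this ideal experiment, the output given $S$ has law $Q_{S^c}\otimes\gamma_S$.

Let $I(Q)=\mathbb E_Q\|\nabla\log(dQ/d\gamma_N)\|^2$. We use three standard facts (Bakry et al., 2014, Chapter 5):

- $\mathrm{KL}(Q\|\gamma_N)\le I(Q)/2$, in every dimension.
- The time derivative of $\mathrm{KL}(O_tQ\|\gamma_N)$ is $-I(O_tQ)$.
- $I(O_tQ)$ is nonincreasing in $t$.

The chain rule and convexity of relative entropy give

$$\mathrm{KL}(Q\,\|\,Q_{S^c}\otimes\gamma_S)\le\sum_{j\in S}\mathbb E\,\mathrm{KL}\big(Q(\cdot\mid x_{-j})\,\|\,\gamma_1\big).$$

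By the first fact in dimension one, the average over $S$ is at most $\alpha I(Q)/2$.

Choose $t$ with $e^{-2t}=1-\tau^2/2$, so $t\ge\tau^2/4$. Then $Q=O_tQ_1$, where $Q_1$ is the law of

$$e^t\big(aW^{\rm init}+\Delta+\tau G/\sqrt2\big).$$

Deleting $\Delta$ from this expression gives exactly $\gamma_N$. Conditioning on $(W^{\rm init},\Delta)$ and using convexity yields $\mathrm{KL}(Q_1\|\gamma_N)\le N\eta^2/\tau^2$. The other two facts imply

$$I(Q)\le\mathrm{KL}(Q_1\|\gamma_N)/t\le4N\eta^2/\tau^4.$$

Pinsker's inequality bounds the ideal total variation by $\sqrt{\alpha N}\,\eta/\tau^2$. This is the first term of (7). □

### A.6 Certificates of training

*Proof of Theorem 8.* In (8), the rows are independent. Each entry is Gaussian with mean $n^{-1/2}$ and variance $1-(1-\zeta^2)/n$. Distinct entries in a row have covariance $-(1-\zeta^2)/n\le0$. By Slepian's inequality, the indicators that two entries exceed a common level have nonpositive covariance. The variance of a count is therefore at most the sum of the indicator variances.

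**(a)** Accept if at least $n^2/2+n^{3/2}/4$ entries are positive. For $n\ge4$, the trained count has mean at least $n^2\Phi(n^{-1/2})\ge n^2/2+n^{3/2}/3$, and variance at most $n^2/4$. It passes with probability $1-O(1/n)$.

With probability $1-O(1/n)$, the draw $\theta$ has at most $n^2/2+n^{3/2}/12$ positive entries. On this event, passing requires $|S|\ge n^{3/2}/6$.

**(b)** Require in addition that $e=n^{-1/2}W\mathbf1-\mathbf1$ satisfy $\|e\|^2\le\sqrt n/12$. For trained weights, $e=-\zeta g$. Since $\|g\|^2\le2n$ with probability $1-O(1/n)$, they pass.

For a selection, condition on $(\theta,S)$ with $|S|\ge n^{3/2}/6$. Let $k_i$ count the pruned entries in row $i$. The $e_i$ are independent Gaussians of variance $k_i/n\le1$, with total variance $V=|S|/n\ge\sqrt n/6$. By Anderson's inequality, the probability of a centred ball is largest when their means vanish. In that case $\|e\|^2$ has mean $V$ and variance at most $2V$. Thus

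$$\Pr\big(\|e\|^2\le\sqrt n/12\big)\le8/V\le48/\sqrt n.$$

Together with (a), this proves (b).

**(c)** Choose $a$ with $f^2/(2(1-f^2))<a<1$. Put

$$x=\sqrt{2a\log n},\qquad D=\tfrac12n^{3/2}\varphi(x)=\Theta(n^{3/2-a}).$$

For large $n$, a trained entry exceeds $x$ with probability at least

$$\overline\Phi\big(x-\tfrac12n^{-1/2}\big)\ge\overline\Phi(x)+\tfrac12n^{-1/2}\varphi(x).$$

The trained count above $x$ therefore has mean at least $n^2\overline\Phi(x)+D$. Its variance is $O(n^{2-a})=o(D^2)$.

The count for any selection is at most the count for $\theta$ plus the count for the entire refill array. The first has mean $n^2\overline\Phi(x)$ and variance $o(D^2)$. The second has mean at most $n^{2-a/f^2}=o(D)$. Accepting counts of at least $n^2\overline\Phi(x)+D/2$ separates the two cases. □

*Proof of Theorem 9.* Split the coordinates into halves $J_1,J_2$. Define $x_*$ by $\overline\Phi(x_*)=\log N/(\eta N)$, so $x_*\le\sqrt{2\log N}$. The trainer forms the list

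$$\mathcal J=\big\{j\in J_1:\ W_j^{\rm init}>x_*-3/\sqrt{\log N}\big\}.$$

Since $\varphi(x)/\overline\Phi(x)\le x+1$ for $x\ge0$, we have $\mathbb E|\mathcal J|\le C\log N/\eta$. With probability $1-o(1)$, the list has at most $\ell=\lceil\log^2N/\eta\rceil$ elements. Truncate it otherwise.

Set $\Delta_j=\eta$ on $J_1$. Encode the list in $\ell\lceil\log_2(N+1)\rceil$ bits, padding with null indices. Write each bit as a shift $\pm\eta$ on its own block of $\lceil8\log N/\eta^2\rceil$ coordinates in $J_2$. This uses $O(\log^4N/\eta^3)=o(N)$ coordinates. Set the remaining shifts to zero.

The test decodes each bit by the sign of its block sum. It accepts if both of the following hold:

1. At least $N/4+\eta N/8$ entries in $J_1$ are positive.
2. Every entry in $J_1$ above $x_*$ belongs to the decoded list.

For the released model, the noise on $J_2$ is standard Gaussian and independent of the list. Each bit is decoded incorrectly with probability at most $N^{-4}$. The positive count has mean at least $N/4+\eta N/6$ and variance $O(N)$, so condition 1 holds with probability $1-o(1)$. With the same probability, $\|\tau G\|_\infty\le2/\sqrt{\log N}$. As $\eta\le1/\sqrt{\log N}$ for large $N$, every released entry in $J_1$ above $x_*$ then lies in $\mathcal J$. So condition 2 holds too.

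For a selection, $\theta$ has at most $N/4+\eta N/16$ positive entries in $J_1$ with probability $1-o(1)$. On that event, condition 1 forces $|S\cap J_1|\ge\eta N/16$. Condition on $\theta$, $S$ and the refill on $J_2$. This fixes the decoded list, which has at most $\ell=o(\eta N)$ elements.

At least $\eta N/32$ unlisted coordinates in $J_1$ then receive independent Gaussian values. The probability that none exceeds $x_*$ is at most

$$\exp\big(-\eta N\,\overline\Phi(x_*)/32\big)=N^{-1/32}.$$

The selection is therefore rejected with probability $1-o(1)$. □

### A.7 Scope of the guarantees

The results are asymptotic in width. Theorem 5 uses additive Gaussian noise, which idealises finite-precision arithmetic, and covers far fewer examples than language-model pretraining. Theorem 7 has no such limits on training, but needs smaller displacement and noise on the released weights. The lower bounds establish optimality over these classes of procedures; they do not say that every procedure beyond a threshold is certifiable.

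In Theorem 5 the auditor receives the weights and log, but not $\theta$ or $S$. An initialisation committed in advance is additional evidence that the theorem does not address. Finally, the guarantees concern the masks of §3. We make no claim that masks found by DiscoGP, or completed by histogram matching, are undetectable.
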